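# Testing Sparsity of Normalized Real Functions with Logarithmically Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Bhattacharyya, George John and Sen recently studied how to test whether $f:\mathbb R^n\to\mathbb R$ is a degree-$d$ polynomial with at most $k$ monomials, in Gaussian $\ell_1$-distance. For fixed $d$ and $\varepsilon$, their tester makes $\widetilde O(k^3)$ queries. We ask what the problem costs once the scale of $f$ is fixed by $\mathbb E f^2\le1$. For fixed $d$ and small fixed $\varepsilon$, the query complexity is
$$\Theta(1)\ \text{ for } d=1,\qquad \Theta\Big(\frac{\log k}{\log\log k}\Big)\ \text{ for } d=2,\qquad \Theta(\log k)\ \text{ for every } d\ge3 .$$
The upper bounds allow an error of $\varepsilon/20$ in every answer. The lower bounds hold for adaptive testers that receive exact real answers.

## 1 Introduction

A property tester decides from a few evaluations whether a function has a property or is far from having it. For real functions on $\mathbb R^n$, testers are known for linearity [13] and for low degree [1]. Arora, Bhattacharyya, George John and Sen [2] added sparsity to this list. They test $k$-linearity with $\widetilde O(k+1/\varepsilon)$ queries, and $k$-sparse degree-$d$ polynomials with $\widetilde O(d^5+d^2/\varepsilon+dk^3)$ queries. They also state an $\Omega(k)$ lower bound for both problems.

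Sparsity is invariant under scaling, but $\ell_1$-distance is not. If $f$ may be arbitrarily large, a tester must reject suitable multiples of every $(k+1)$-sparse polynomial, so it has to count monomials exactly. This suggests a question: *how many queries are needed when $\varepsilon$ is measured relative to the size of $f$?*

**Our problem setting.** Let $\gamma=\mathcal N(0,I_n)$, and let $\|\cdot\|_p$ be the norm of $L^p(\gamma)$. Let $\mathcal P_{k,d}$ be the set of polynomials of total degree at most $d$ with at most $k$ monomials. A Borel function $f$ is *$\varepsilon$-far* if $\|f-g\|_1\ge\varepsilon$ for all $g\in\mathcal P_{k,d}$. As in [2], an *$\eta$-approximate query* at any $x\in\mathbb R^n$ returns $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\eta$. A tester must accept members of $\mathcal P_{k,d}$ and reject $\varepsilon$-far functions, each with probability at least $2/3$. Its queries and output are Borel functions of its coins and earlier answers. Only queries are counted.

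**Normalization.** We promise that $\|f\|_2\le1$, and assume nothing else about $f$. Some size condition is needed, since a tall narrow spike cannot be found by queries. Ours is customary in Fourier sparsity testing [18]. For linear $f$, the boundedness condition $f(x)\le C\|x\|$ of [2] says exactly that $\|f\|_2\le C$, which is our promise up to scaling. For general $f$ the two conditions differ.

## 2 Our results

For $k\ge16$, put $\lambda_1(k)=1$, $\lambda_2(k)=\log k/\log\log k$, and $\lambda_d(k)=\log k$ for $d\ge3$.

### 2.1 Testing $k$-sparse low degree polynomials

The Hankel test of Ben-Or and Tiwari [5], used for testing in [15, 2], decides whether a polynomial is $k$-sparse with $2k+1$ exact queries. For unit vectors, Barman, Bhattacharyya and Ghoshal [4] give a gap tester with $O(k\varepsilon^{-2}\log n)$ linear queries. They also note that distinct-elements sketches separate sparsity $k$ from $(1+\varepsilon)k$ for integer vectors. Tests from noisy random samples appear in [9, 3]. We know of no earlier tester for $\mathcal P_{k,d}$ with $d\ge2$ that makes $o(k)$ queries.

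**Theorem 2.1.** *Let $d\ge1$, $\varepsilon\in(0,1)$ and $\eta\le\varepsilon/20$. For normalized functions and every $n$, the class $\mathcal P_{k,d}$ can be tested with the following numbers of $\eta$-approximate queries:*

1. *$O(\varepsilon^{-4})$ if $d=1$; the same bound holds for $k$-linearity;*
2. *$C_d\,\varepsilon^{-O(1)}\log(2k)$ for every $d\ge2$;*
3. *$O_\varepsilon(\log k/\log\log k)$ if $d=2$.*

### 2.2 Lower bounds

**Theorem 2.2.** *Let $d\ge2$, $\varepsilon\le3^{-d}/4$ and $n\ge3k^3$. Every tester for $\mathcal P_{k,d}$ on normalized functions makes $\Omega(\lambda_d(k))$ queries. This holds for adaptive testers with exact queries, even if $f$ is promised to be a multilinear form of degree $\min\{d,3\}$.*

**Remark 2.3.** The hard instances behind the $\Omega(k)$ bound in [2] have norm $\Theta(\sqrt k)$, so they lie outside our promise. The method used there, a communication simulation [6], does not help us either. It charges a constant number of bits per answer, whereas one real answer can carry many. For example, the query $x_i=3^i$ identifies any linear function with coefficients in $\{-1,0,1\}$.

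| Degree | Upper bound in [2] | Normalized complexity |
|---|---|---|
| $d=1$ | $\widetilde O(k)$ | $\Theta(1)$ |
| $d=2$ | $\widetilde O(k^3)$ | $\Theta(\log k/\log\log k)$ |
| $d\ge3$ | $\widetilde O(k^3)$ | $\Theta(\log k)$ |

*Table 1: Dependence on $k$ for fixed $d$ and small fixed $\varepsilon$. The degree-$d$ tester of [2] requires $\eta<2^{-2^n}$.*

### Discussion

Three questions remain open.

- Our dependence on $d$ is superpolynomial, unlike that of [2], and we have not optimized the dependence on $\varepsilon$.
- To tolerate $\eta=\varepsilon/20$, our testers query far from the origin. The radius comes from a compactness argument, and we give no explicit bound on it.
- Our testers for $d\ge2$ are adaptive. We do not know the non-adaptive complexity.

### 2.3 New Technical Contributions

The main new ingredient is a lower bound method for exact adaptive real queries, which combines a leverage bound with Lindeberg replacement. Lemma 8.2 is an adaptive version of the leave-one-out bound of Cohen et al. [10]. Hiding boxes of random shape in a random background follows the spirit of Dell, Lapinskas and Meeks [11], who count hyperedges with Boolean independence queries.

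The upper bounds need a pruning lemma for the non-orthogonal monomial basis and, for $d=2$, a saving of $\log\log k$ over coefficient sampling. They also use familiar ideas: subsampling [12], spectral binary search [14], exponential clocks [16], and estimation from samples with known probabilities [7].

**Organization of the paper.** Section 3 gives an overview and Section 4 collects preliminaries. Sections 5–7 contain the three testers, and Section 8 the lower bounds. Appendix A reduces arbitrary functions with approximate queries to polynomials with exact queries.

## 3 Technical Overview

**Testers.** A normalized polynomial that is far from $k$-sparse has at least $(1+\delta)k$ monomials, where $\delta=\delta(d,\varepsilon)>0$. So approximate counting suffices, and monomials of tiny total weight can be ignored. In degree one, subsampling does the count. In higher degree we sample monomials by weight, finding each variable by a binary search with $O(\log k)$ steps. In degree two, we instead group the rows of the coefficient matrix into $\log k/\log\log k$ classes by norm. All but a few classes can be counted with a constant expected number of queries each.

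**Lower bounds.** The coefficient tensor is a sparse Gaussian background plus many small blocks with random side lengths. The far instance has 16 times as many blocks, each scaled by $1/4$. The first three moments agree, so a tester must find a block that is as loud as the background. We show that this requires guessing one side length, or else guessing all side lengths up to polylogarithmic factors. These guesses succeed with probability about $1/\log k$ and $(\log\log k/\log k)^{D-1}$ for tensors of order $D$. The second dominates exactly when $D=2$.

## 4 Preliminaries

**Notations.** Multi-indices are ordered coordinatewise, and one of degree at most $d$ has at most $2^d$ multi-indices below it. The *support* of a polynomial is its set of monomials. We write $H_\alpha$ for the orthonormal Hermite polynomials and $\hat p_\alpha=\langle p,H_\alpha\rangle$. The expansion of $x^\alpha$ in Hermite polynomials, and of $H_\alpha$ in monomials, involves only indices $\beta\le\alpha$ with $\beta\equiv\alpha\pmod 2$. For $|\alpha|\le d$ and $d\ge2$, its coefficients are at most $d^{O(d)}$.

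**Fact 4.1** (hypercontractivity, see [17]). *A degree-$d$ polynomial $u$ in Gaussians satisfies $\|u\|_4\le3^{d/2}\|u\|_2$. Hence $\|u\|_2\le3^d\|u\|_1$, and $O(9^d\xi^{-3})$ samples estimate $\|u\|_2^2$ within a factor $1\pm\xi$ with probability $1-\xi$. Also, $\rho$-correlated standard Gaussian vectors with $\rho\ge0$ satisfy $\Pr[x,y\in E]\le\gamma(E)^{2/(1+\rho)}$.*

**Fact 4.2** ([5]; see [2, Section 6.1]). *With $2s+1$ exact queries one can decide, almost surely, whether a real polynomial has at most $s$ monomials. If it does, $2s$ further queries recover it.*

**Fact 4.3** (Burkholder–Davis–Gundy inequality, with the constant of [8]). *Let $z_1,\dots,z_q$ be independent standard Gaussians, and let $h_t$ depend only on $z_1,\dots,z_{t-1}$. Then $\mathbb E|\langle z,h\rangle|^p\le(2\sqrt p)^p\,\mathbb E\|h\|^p$ for $p\ge2$.*

A *promise tester* for distance $\varepsilon$ has exact access to a polynomial $p$ of degree at most $d$ with $\|p\|_2\le1$. With error at most $1/10$, it distinguishes $p\in\mathcal P_{k,d}$ from $p$ being at $L^2$-distance at least $\varepsilon$ from $\mathcal P_{k,d}$.

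A deterministic algorithm is *continuous* if its queries and its output, taken in $[0,1]$, are continuous functions of the earlier answers. The next two statements are proved in Appendix A.

**Lemma 4.4.** *Fix a deterministic algorithm, a distribution on polynomials of degree at most $d$, and $\xi>0$. Some continuous algorithm with the same number of queries has the same output with probability at least $1-\xi$.*

**Proposition 4.5.** *A $Q$-query promise tester for distance $\varepsilon/(12\cdot3^d)$ yields a tester for normalized functions with $O_d(Q+\varepsilon^{-2})$ queries, for every $\eta\le\varepsilon/20$. The same holds for $k$-linearity.*

Theorem 2.1 therefore follows from Theorems 5.1, 6.1 and 7.1.

## 5 $k$-Linearity Testing

**Theorem 5.1.** *For $d=1$, and for $k$-linearity, there is a promise tester with $O(\varepsilon^{-4})$ queries.*

*Proof.* Let $p=a_0+\sum_ia_ix_i$ have $s$ nonzero coefficients. For $k$-linearity, first reject if $p(0)\ne0$. Put each index of $\{0,\dots,n\}$ in a set $J$ independently with probability $1/(2k)$. Two queries compute $\sum_{i\in J}a_ig_i$ for independent Gaussians $g_i$. This sum vanishes with probability $(1-\frac1{2k})^s$.

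**Completeness.** If $s\le k$, the probability is at least $\pi_k=(1-\frac1{2k})^k\ge\frac12$.

**Soundness.** If $p$ is far, the coefficients outside the $k$ largest have squares at most $1/k$, and these squares sum to at least $\varepsilon^2$. So $s\ge(1+\varepsilon^2)k$, and the probability is at most $\pi_ke^{-\varepsilon^2/2}$. The two cases are separated by $O(\varepsilon^{-4})$ repetitions. ∎

## 6 $k$-Sparse Low Degree Testing

**Theorem 6.1.** *For $d\ge2$ there is a promise tester with $(d^d/\varepsilon)^{O(1)}\log(2k)$ queries.*

Define the *weights* $w_\beta=d^{-|\beta|}\|\partial^\beta p\|_2^2$. The Hermite expansion gives $\sum_i\|\partial_iu\|_2^2\le d\|u\|_2^2$ whenever $\deg u\le d$, and $\hat p_\beta=\mathbb E[\partial^\beta p]/\sqrt{\beta!}$. Therefore
$$\sum_iw_{\beta+e_i}\le w_\beta,\qquad\sum_\beta w_\beta\le(d+1)\|p\|_2^2,\qquad\hat p_\beta^2\le d^dw_\beta. \tag{1}$$

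Set $\delta=\varepsilon^2/d^{Cd}$ for a large absolute constant $C$, and let $D=\lceil2^d/\delta\rceil$ and $\tau=\delta^2/k$. Call $\beta$ *marked* if it is in the support of $p$, or if more than $D$ elements of the support lie above it. Put
$$S_1=\sum_\beta\min\{1,w_\beta/\tau\},\qquad S_2=\sum_{\beta\text{ marked}}\min\{1,w_\beta/\tau\}.$$

> **Algorithm 1.**
> 1. Select each variable with probability $1/(100dk)$. Draw $x\sim\gamma$, resample the selected coordinates, and reject if the value of $p$ changes.
> 2. Substitute $x_i=y_{h(i)}$ for a random $h:[n]\to[N]$, where $N=O(d^2k^2)$.
> 3. Compute estimates $\tilde S_1,\tilde S_2$ with additive error at most $\delta k$.
> 4. Accept iff $\tilde S_1\le(2^d+\delta)k$ and $\tilde S_2\le(1+2\delta)k$.

### 6.1 Analyses of Subroutines

**Lemma 6.2** (sampling). *Suppose $p$ has $N$ variables. With $(d^d/\xi)^{O(1)}\log N$ queries, one can sample within total variation distance $\xi$ of the distribution that outputs $\beta$ with probability $w_\beta/(d+1)$, and otherwise outputs nothing.*

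*Proof.* Consider a walk that starts at $0$ with probability $w_0$, moves from $\beta$ to $\beta+e_i$ with probability $w_{\beta+e_i}/w_\beta$, and otherwise stops. It visits $\beta$ with probability $w_\beta|\beta|!/\beta!$. Choose $\ell\in\{0,\dots,d\}$ uniformly. If the walk visits some $\beta$ with $|\beta|=\ell$, output it with probability $\beta!/\ell!$. This gives the desired distribution.

It remains to simulate one step. Let $u=\partial^\beta p$ and $v_i=\|\partial_iu\|_2^2$. By interpolation, $d^{O(d)}$ queries evaluate $u$ or any directional derivative of $u$. Fact 4.1 estimates $\|u\|_2^2$ and $\sum_iv_i=\mathbb E_{x,g}\langle g,\nabla u(x)\rangle^2$, and hence the probabilities of starting and of continuing.

To choose $i$ proportionally to $v_i$, draw $x_1,\dots,x_t\sim\gamma$ and put $\tilde v_i=\frac1t\sum_r\partial_iu(x_r)^2$. Fact 4.1 gives $\mathbb E|\tilde v_i-v_i|\le3^dv_i/\sqrt t$. So sampling proportionally to $\tilde v$ costs at most $3^d/\sqrt t$ in total variation.

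For $K\subseteq[N]$ and fresh Gaussians $g_{r,i}$, the quantity $\sum_r\sum_{i\in K}g_{r,i}\partial_iu(x_r)$ is a sum of $t$ directional derivatives. It is a centered Gaussian with variance $t\tilde v(K)$. The sum of squares of two copies is therefore exponential with mean $2t\tilde v(K)$. For disjoint $K,K'$, the exponential for $K$ is the larger one with probability exactly $\tilde v(K)/\tilde v(K\cup K')$. Hence $\lceil\log_2N\rceil$ halvings sample exactly from $\tilde v$. ∎

Deleting a monomial such as $x_i^2$ also changes lower Hermite coefficients. The next lemma repairs this damage.

**Lemma 6.3** (pruning). *Let $p$ have degree at most $d$ and support $\mathcal S$. Let $A$ be an upward closed set of multi-indices, and let $D\ge1$. Let $W$ be the set of $\beta\notin A$ lying below more than $D$ elements of $\mathcal S\cap A$. Then some $g$ supported on $(\mathcal S\setminus A)\cup W$ satisfies*
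$$\|p-g\|_2^2\le d^{O(d)}D\sum_{\alpha\in A}\hat p_\alpha^2 .$$

*Proof.* Let $r$ be the sum of the terms of $p$ indexed by $A$. Since the complement of $A$ is downward closed, $\hat r=\hat p$ on $A$. Put $g=p-r+\sum_{\beta\in W}\hat r_\beta H_\beta$. The set $W$ is downward closed, so $g$ has the stated support. Moreover $\|p-g\|_2^2=\sum_{\beta\notin W}\hat r_\beta^2$.

Let $\beta\notin A\cup W$. Express $\hat r_\beta$ through the monomial coefficients of $r$, and those through $\hat p$. This gives $\hat r_\beta=\sum_{\alpha\in A,\,\alpha\ge\beta}c_{\beta\alpha}\hat p_\alpha$ with $|c_{\beta\alpha}|\le d^{O(d)}$. Each $\alpha$ contributing a nonzero term lies below an element of $\mathcal S\cap A$ that is above $\beta$. So there are at most $2^dD$ nonzero terms. Apply Cauchy–Schwarz and sum over $\beta$; each $\alpha$ occurs at most $2^d$ times. ∎

**Lemma 6.4.** *If $g$ has degree at most $d$, $\|g\|_2\le2$, and $g$ has $k+t$ monomials with $1\le t\le k/4$, then $g$ is within $L^2$-distance $d^{O(d)}\sqrt{t/k}$ of $\mathcal P_{k,d}$.*

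*Proof.* Order the support of $g$ by increasing weight, breaking ties by decreasing degree. Let $A$ be the upward closure of the first $2t$ elements. By (1), $A$ contains no other element of the support, and all weights on $A$ are at most $8(d+1)/k$. At most $2^{d+1}t$ Hermite coefficients on $A$ are nonzero, so $\sum_{\alpha\in A}\hat g_\alpha^2\le d^{O(d)}t/k$.

Apply Lemma 6.3 with $D=2^{d+1}$. Then $|W|\le t$, so the result has at most $(k+t)-2t+t=k$ monomials. ∎

### 6.2 Analysis of the tester

*Proof of Theorem 6.1.* Step 1 rejects a member of $\mathcal P_{k,d}$ with probability at most $0.01$. It rejects a polynomial in more than $500dk$ variables with probability at least $0.99$. For any other $p$, Step 2 merely renames its variables, with probability at least $0.99$.

**Query complexity.** Draw $\beta$ by Lemma 6.2. The variable $(d+1)/\max\{w_\beta,\tau\}$, taken as zero when nothing is output, has mean $S_1$ and is at most $(d+1)k/\delta^2$. Multiplying it by the indicator that $\beta$ is marked gives mean $S_2$.

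We estimate $w_\beta$ by Fact 4.1. We decide whether $\beta$ is marked by evaluating $\partial^\beta p(0)$ and applying Fact 4.2 to $\partial^\beta p$ with $s=D$. Thus $(d/\delta)^{O(1)}$ samples, with $\xi=(\delta/d)^{O(1)}$, implement Step 3 with probability $0.99$.

**Completeness.** At most $2^dk$ indices have positive weight, and at most $k+2^dk/D\le(1+\delta)k$ are marked. So Step 4 accepts.

**Soundness.** Suppose Step 4 accepts with correct estimates. The set $A=\{\beta:w_\beta<\tau\}$ is upward closed, and by (1)
$$\sum_{\alpha\in A}\hat p_\alpha^2\le d^d\tau S_1\le d^{O(d)}\delta^2 .$$
Lemma 6.3 gives $g$ with $\|p-g\|_2^2\le d^{O(d)}\delta$. Every monomial of $g$ is marked and has weight at least $\tau$, so there are at most $S_2\le(1+3\delta)k$ of them. By Lemma 6.4, $p$ is within $d^{O(d)}\sqrt\delta<\varepsilon$ of $\mathcal P_{k,d}$. ∎

## 7 Quadratic Testing

**Theorem 7.1.** *For $d=2$ there is a promise tester with $O_\varepsilon(\log k/\log\log k)$ queries.*

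Constants in this section may depend on $\varepsilon$. By Theorem 6.1 we may assume that $k$ is large.

Write $p=p(0)+y^\top Ay$, where $y=(1,x_1,\dots,x_n)$ and $A$ is symmetric with $A_{00}=0$. Then $\operatorname{Var}p=2\|A\|_F^2$, so the squared row norms $r_i$ of $A$ sum to at most 1. By polarization, any $u^\top Av$ costs $O(1)$ queries.

Let $\tau=\varepsilon^2/(8k)$. Put $a_{il}=\min\{1,A_{il}^2/\tau\}$ for $i\le l$, and $a_{il}=0$ otherwise. We will estimate $S=\sum a_{il}\le1/\tau$.

Set $L=\log_2k$, $B=L^{1/10}$ and $J=\lceil\log_Bk\rceil=O(L/\log L)$. For $0\le j<J$ let
$$I_j=\{i:B^{-j-1}/2<r_i\le2B^{-j}\}.$$
Always $|I_j|\le2B^{j+1}$. Call $j$ *crowded* if $|I_j|>B^j$.

Each row $i$ has an independent estimate $\tilde r_i\in[0,1]$ from Fact 4.1, computed with $O(1)$ queries when first needed. The row is *good* if this is within a factor 2 of $r_i$, which fails with a small constant probability $\xi$. The row has *label* $j<J$ if $B^{-j-1}<\tilde r_i\le B^{-j}$, and label $J$ if $\tilde r_i\le B^{-J}$.

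> **Algorithm 2** ($C$ is a large constant, and $C'$ is much larger).
> 1. Find a set $\mathcal J$ of $O(B)$ indices containing every crowded index. Put $t_j=2B^{j+1}$ for $j\in\mathcal J$, and $t_j=B^j$ otherwise.
> 2. For $j<J$, put $\rho_j=\min\{1,CB^{-j}\}$ and $\kappa_j=\min\{1,Ct_j/k\}$. Put $\rho_J=C/k$ and $\kappa_J=1$.
> 3. For each $j\le J$, keep rows with probability $\rho_j$ and columns with probability $\kappa_j$, all independently. Recover the resulting submatrix. Reject if this step exceeds $C'J$ queries in total.
> 4. Let $\tilde S$ be the sum of $a_{il}/(\rho_j\kappa_j)$, over all $j$ and all entries of submatrix $j$ whose row has label $j$. Accept iff $\tilde S\le(1+\varepsilon^2/16)k$.

### 7.1 Analyses of Subroutines

**Claim 7.2.** *If $p\in\mathcal P_{k,2}$ then $S\le k$. If $p$ is far then $S\ge(1+\varepsilon^2/8)k$.*

*Proof.* The first statement is immediate. For the second, keep the $k-1$ largest entries with $i\le l$, and choose the best constant term. The squared error is at most $4T$, where $T$ is the sum of squares of the discarded entries with $i\le l$. So $T\ge\varepsilon^2/4$.

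If some kept entry has square below $\tau$, then so do all discarded entries, and $S\ge T/\tau\ge2k$. Otherwise each kept entry contributes 1. Each discarded square is at most $1/(k-1)$, so $S\ge(k-1)(1+T)$. ∎

**Lemma 7.3.** *Step 1 can be performed with $o(J)$ queries and failure probability $o(1)$.*

*Proof.* Let $\psi(t)=\sum_ir_i\chi(tr_i)$, where $\chi(u)=(1-e^{-u})/u$. This function is nonincreasing, with values in $[0,1]$. If $j$ is crowded then $\sum_{i\in I_j}r_i>1/(2B)$, and so
$$\psi(B^j)-\psi(B^{j+2})\ge\frac{\chi(2)-\chi(B/2)}{2B}\ge\frac1{8B}.$$

For independent Poisson variables $N_i$ of mean $1/t$, the sum $X=\sum_iN_ir_i$ satisfies $\mathbb Ee^{-tX}=e^{-\psi(t)}$. Given the $N_i$, we have $X=\mathbb E(u^\top Av)^2$ for $u_i=\sqrt{N_i}\,g_i$ and standard Gaussian $g,v$. A relative error $\zeta$ in $X$ changes $e^{-tX}$ by $O(\zeta)$. By Fact 4.1, $O(B^5\log L)$ queries therefore estimate $\psi(t)$ within $1/(64B)$, with failure probability $1/L$.

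Now bisect the index interval $[0,J-1]$ repeatedly. Discard an interval $[a,b]$ if the estimate of $\psi(B^a)-\psi(B^{b+2})$ is below $1/(16B)$. No crowded index is discarded. Each surviving interval has a true drop of at least $1/(32B)$. Each increment $\psi(B^i)-\psi(B^{i+1})$ is counted by at most two intervals of one level, so at most $64B$ intervals survive per level. There are $O(\log L)$ levels, and the total cost is $O(B^6\log^2L)=o(J)$. ∎

### 7.2 Analysis of the tester

*Proof of Theorem 7.1.* Assume Step 1 succeeds, so that $|I_j|\le t_j$ for $j<J$. The definitions give $\rho_j\kappa_j\ge C/k$ and $\sum_j\rho_j\kappa_j=O(C^2J/k)$.

**Query complexity.** A submatrix with $s$ nonzero entries is a bilinear polynomial with $s$ monomials. Fact 4.2, with a doubling guess for $s$, recovers it with $O(s+1)$ queries. Only $O(J)$ labels are then needed. The total is $O(J)$.

**Accuracy.** Ignore the query budget for now. Given the labels, the contribution of each row to $\tilde S$ is unbiased. Rows that are not good contribute at most $\xi/\tau$ in expectation to each of $S$ and $\tilde S$.

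Consider the good rows with label $j$, and let $S_j$ be their total. Their row sums are at most $2B^{-j}/\tau$. For $j<J$ they lie in $I_j$, so their column sums are at most $t_j$. Two entries are sampled independently unless they share a row or a column. The variance of their contribution is thus at most
$$S_j\Big[\frac1{\rho_j\kappa_j}+\Big(\frac1{\rho_j}-1\Big)\frac{2B^{-j}}\tau+\Big(\frac1{\kappa_j}-1\Big)t_j\Big]=O(S_jk/C),$$
where the last term is absent for $j=J$. The total variance is $O(k^2/C)$. For small $\xi$ and large $C$, Markov's and Chebyshev's inequalities give $|\tilde S-S|<\varepsilon^2k/16$ with probability $0.97$.

**Completeness.** Here $A$ has at most $2k$ nonzero entries, so Step 3 costs $O(C^2J)$ queries in expectation. It stays within budget with probability $0.99$, and Claim 7.2 applies.

**Soundness.** This follows from Claim 7.2, since exceeding the budget only causes rejection. ∎

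## 8 Lower Bounds

We prove Theorem 2.2. Let $k$ be large, and put $D=\min\{d,3\}$, $\lambda=\lambda_D(k)$, $L=\lceil\log_2k\rceil$ and $N=k^3$. Consider a tester with $q$ queries. We may assume $1\le q\le L$. All constants in this section are absolute.

### 8.1 Construction of the hard instances

A tensor $T$ with cells $e\in[N]^D$ defines the form
$$f_T=k^{-1/2}\sum_eT_e\,x^{(1)}_{e_1}\cdots x^{(D)}_{e_D}.$$
A query returns $\langle v,T\rangle$ for a rank-one tensor $v$.

**Background.** Put each cell in a set $S$ independently with probability $\pi=k/(4N^D)$. The tensor $G$ has independent standard Gaussian entries on $S$ and is zero elsewhere.

**Blocks.** Let $M=L^2$, and let $m=2^J$ lie in $(k/(8M),\,k/(4M)]$. A random *block* is generated in three steps.

1. Choose positive integers $j_1,\dots,j_D$ uniformly subject to $\sum_sj_s=J$, and put $r_s=2^{j_s}$.
2. In each mode $s$, draw a list of $r_s$ independent uniform indices from $[N]$.
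3. Each position $a\in\prod_s[r_s]$ now names a cell $e(a)$. Add an independent random sign to that cell.

Since $J=\Theta(L)$, any $t\le D-1$ of the $j_s$ take prescribed values with probability $O(L^{-t})$. With independent blocks $B_i$, define
$$T_{\rm yes}=G+\sum_{i\le M}B_i,\qquad T_{\rm no}=G+\frac14\sum_{i\le16M}B_i .$$

**Lemma 8.1.** *With probability $1-o(1)$, both forms are normalized, the first is in $\mathcal P_{k,d}$, and the second is $3^{-d}/4$-far.*

*Proof.* With probability $1-o(1)$, no index repeats within a mode, all blocks avoid $S$, and $|S|,\|G\|_F^2\le k/2$. Since $Mm\le k/4$, both forms are then normalized and the first is $k$-sparse.

The second has more than $2k$ multilinear coefficients of magnitude $1/(4\sqrt k)$. The Hermite expansion of any monomial contains at most one multilinear term. So the $L^2$-distance to $\mathcal P_{k,d}$ is at least $1/4$, and Fact 4.1 finishes the proof. ∎

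### 8.2 From exact queries to leverage scores

Fix the coins of the tester so that it keeps its advantage $1/3-o(1)$ between the two distributions. Make it continuous by Lemma 4.4. Now add independent $\mathcal N(0,\sigma^2)$ noise to each answer. By dominated convergence, the advantage is at least $0.3$ for some $\sigma>0$. Fix this $\sigma$.

A transcript $y\in\mathbb R^q$ determines the $q\times N^D$ matrix $V$ of query tensors, with columns $V_e$. Define
$$\Sigma=\sigma^2I+\sum_{e\in S}V_eV_e^\top=CC^\top,\qquad W=C^{-1}V,\qquad x_e=\|W_e\|^2=V_e^\top\Sigma^{-1}V_e,$$
where $C$ is the lower triangular Cholesky factor. Row $t$ of $W$ depends only on $S$ and $y_1,\dots,y_{t-1}$. Write $\bar x_e=\min\{x_e,1\}$, and let $b$ be the average of $\bar x_e$ over all cells. Since each query has rank one, the array $x$ is a sum of at most $q^2$ rank-one tensors.

Fix $S$ and the sum $P$ of the scaled blocks. Integrating out $G$ with $y$ held fixed shows that the transcript has density
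$$p_{S,P}(y)=(2\pi)^{-q/2}(\det\Sigma)^{-1/2}e^{-\|z\|^2/2},\qquad z=C^{-1}(y-VP). \tag{2}$$
Here $\pi$ is the usual constant, and $V$ and $C$ are evaluated at $y$. The $z_t$ are the standardized innovations of the answers, so they are independent standard Gaussians.

**Lemma 8.2.** *For every fixed $P$ and random $S$, we have $\mathbb Eb\le12q/k$.*

*Proof.* Fix $S$ and $e\notin S$. Let $x_e^{(t)}$ be the score, relative to $S$, of the first $t$ queries. It is nondecreasing in $t$ and determined by the first $t-1$ answers.

Adding $e$ to $S$ increases $\Sigma$ in the semidefinite order and multiplies its determinant by $1+x_e$. So by (2), the density of the first $t$ answers under $S$ is at most $(1+x_e^{(t)})^{1/2}$ times that under $S\cup\{e\}$.

For $0<u<1$, split the event $x_e>u$ into the events $x_e^{(t-1)}\le u<x_e^{(t)}$. Each is determined by $t-1$ answers, whose density ratio on that event is at most $\sqrt2$. Summing over $t$ and integrating over $u$ gives
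$$\mathbb E_S\,\bar x_e(S)\le\sqrt2\;\mathbb E_{S\cup\{e\}}\,\bar x_e(S)\le3\,\mathbb E_{S\cup\{e\}}\,x_e(S\cup\{e\}).$$
The last step uses $x_e(S\cup\{e\})=x_e(S)/(1+x_e(S))$.

For random $S$, it follows that $\mathbb E\bar x_e\le3\,\mathbb E[x_e\mid e\in S]=(12N^D/k)\,\mathbb E[x_e\mathbf 1_{e\in S}]$. Finally, $\sum_{e\in S}x_e=\operatorname{tr}\Sigma^{-1}(\Sigma-\sigma^2I)\le q$. ∎

Put $b_0=1200q/k$. Modify the algorithm by telling it $S$. As soon as its next query would make $b$ exceed $b_0$, it asks only zero tensors from then on. By Lemma 8.2, this changes each of the two acceptance probabilities by at most $0.01$. From now on $S$ is fixed, and **$b\le b_0$ for every transcript**. Formula (2) still holds.

### 8.3 Replacing one block

**Lemma 8.3.** *Fix $P$. The transcript distributions for $P+B_1$ and for $P+\frac14\sum_{i\le16}B_i$ are within total variation distance $O(\kappa)$, where*
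$$\kappa=\mathbb E\min\{\|WB_1\|^4,1\},$$
*and $y\sim p_{S,P}$ is independent of $B_1$.*

*Proof.* Call $h\in\mathbb R^q$ predictable if $h_t$ depends only on $y_1,\dots,y_{t-1}$. For such $h$ put
$$Z=\langle z,h\rangle,\qquad\Phi(h)=e^{Z-\|h\|^2/2},\qquad\Psi(h)=\tfrac12\big(\Phi(h)+\Phi(-h)\big).$$
Then $\mathbb E\Phi(h)=1$. By (2), adding a tensor $B$ to $P$ multiplies the density by $\Phi(WB)$. If $\|h\|\le4$, Fact 4.3 gives
$$\mathbb E\big[Z^4e^{|Z|}\big]\le\sum_{p\ge4}\frac{(2\sqrt p)^p4^{p-4}}{(p-4)!}\,\mathbb E\|h\|^4=O(\mathbb E\|h\|^4), \tag{3}$$
and Taylor expansion gives
$$\Psi(h)=1+\tfrac12(Z^2-\|h\|^2)+O\big(\|h\|^4+Z^4e^{|Z|}\big). \tag{4}$$

Let $h_i=WB_i$. Obtain $\tilde h_i$ by zeroing coordinate $t$ whenever the first $t$ coordinates of $h_i$ have norm above 1. This vector is predictable, is odd in $B_i$, and has norm at most $\min\{\|h_i\|,1\}$.

Let $h=\sum_ic_ih_i$ and $\tilde h=\sum_ic_i\tilde h_i$, where $c$ is either $(1,0,\dots,0)$ or $(\frac14,\dots,\frac14)$. Then $\|\tilde h\|\le4$ and $\mathbb E\|\tilde h\|^4=O(\kappa)$. Also $h=\tilde h$ outside the event $\mathcal E$ that some $\|h_i\|>1$, and $\Pr[\mathcal E]\le16\kappa$.

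Both $\Phi(h)$ and $\Phi(\tilde h)$ have mean one, so
$$\mathbb E|\Phi(h)-\Phi(\tilde h)|\le2\,\mathbb E[\Phi(\tilde h)\mathbf 1_{\mathcal E}]=2\,\mathbb E[\Psi(\tilde h)\mathbf 1_{\mathcal E}]=O(\kappa).$$
The equality follows by negating all blocks. The last bound uses $\Psi\le2+Z^4e^{|Z|}$ and (3).

For fixed $y$, the averages of $\Phi(\tilde h)$ and $\Psi(\tilde h)$ over the blocks agree. The $\tilde h_i$ are independent, identically distributed and centered, and $\sum_ic_i^2=1$. So the quadratic term in (4) has the same average for both choices of $c$. By (3), the remainders have expectation $O(\kappa)$. ∎

Averaging over the signs of a block gives $\mathbb E\|WB\|^4\le3(\sum_ax_{e(a)})^2$. Hence
$$\kappa\le3\,\mathbb E\min\{X^2,1\},\qquad\text{where } X=\sum_a\bar x_{e(a)}. \tag{5}$$

### 8.4 The score of a fresh block

Let $\varphi(x)=\min\{x,1/x\}$, with $\varphi(0)=0$. This function is subadditive, because $\varphi(x)/x$ is nonincreasing.

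**Lemma 8.4.** *Let $U_r$ be a sum of $r$ independent copies of a random variable $Y\ge0$. Then $\sum_{j\ge1}\mathbb E\varphi(U_{2^j-1})\le8$.*

*Proof.* We have $\varphi(x)\le4x/(1+x)^2=4\int_0^\infty txe^{-tx}e^{-t}\,dt$. Fix $t$, and let $a=\mathbb Ee^{-tY}$. Since $ue^{-u}\le1-e^{-u}$, for $r=2^j-1$ we get
$$\mathbb E[tU_re^{-tU_r}]\le r(1-a)a^{r-1}\le2\sum_{i=2^{j-1}}^{2^j-1}(1-a)a^{i-1}.$$
The sum over $j$ is at most 2. Now integrate over $t$. ∎

Call an entry *heavy* if it is at least $1/L$.

**Lemma 8.5.** *Let $x$ be a nonnegative matrix of rank at most $L^2$ with at most $N^2$ columns. Let $\alpha_i$ and $\beta_l$ be the row and column means of $\bar x$. For $t>0$, the fraction of entries $(i,l)$ that are heavy and have $\alpha_i\beta_l\le t$ is $O(L^7t)$.*

*Proof.* Fix $\alpha,\beta>0$, and let $E$ be the set of heavy entries with $\alpha_i\le\alpha$ and $\beta_l\le\beta$. Say that $(i,l),(i',l')\in E$ *conflict* if $x_{il'}\ge L^{-3}$ or $x_{i'l}\ge L^{-3}$.

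Given $(i,l)\in E$, at most a fraction $L^3\alpha$ of the columns have $x_{il'}\ge L^{-3}$. Elements of $E$ occupy at most a fraction $L\beta$ of any column. Together with the symmetric count, the elements in conflict with $(i,l)$ occupy at most a fraction $2L^4\alpha\beta$ of the matrix.

If $E$ had density above $2L^6\alpha\beta$, we could greedily choose $L^2+1$ elements with no conflict. They lie in distinct rows and columns, and form the diagonal of a strictly diagonally dominant submatrix. This contradicts the rank bound.

A row with a heavy entry has $\alpha_i\ge1/(LN^2)$. Sum the density bound over the $O(L)$ dyadic ranges $\alpha_i\in(\alpha/2,\alpha]$, taking $\beta=2t/\alpha$. ∎

**Lemma 8.6.** *For every transcript, an independent block satisfies $\mathbb E\min\{X^2,1\}=O(mb_0/\lambda)$.*

*Proof.* Let $e=e(1,\dots,1)$ be the *root* of the block. It is uniform and independent of the side lengths. Since $\min\{X^2,1\}=X\varphi(X)$, symmetry among the $m$ positions gives
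$$\mathbb E\min\{X^2,1\}=m\,\mathbb E[\bar x_e\varphi(X)].$$
We show that $\mathbb E[\varphi(X)\mid e]=O(1/\lambda)$ outside a set of roots of density $O(b_0/L)$. This suffices, because $\mathbb E\bar x_e\le b_0$ and $\bar x_e\varphi(X)\le1$.

For nonempty $I\subseteq[D]$, let $X_I$ be the contribution of the positions that differ from the root exactly in the modes of $I$.

**Case (i): $e$ is not heavy.** By subadditivity, $\varphi(X)\le1/L+\sum_I\varphi(X_I)$. For $I=[D]$ we have $\mathbb E[X_I\mid e]\le mb_0=O(1/L)$.

For any other $I$, choose $s\in I$ and fix the lists in the other modes of $I$. Then $X_I$ is a sum of $2^{j_s}-1$ independent, identically distributed terms. Each value of $(j_{s'})_{s'\in I}$ has probability $O(L^{-|I|})$. Sum over $j_s$ by Lemma 8.4, and then over the at most $J^{|I|-1}$ values of the other exponents. This gives $\mathbb E[\varphi(X_I)\mid e]=O(1/L)$.

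**Case (ii): $e$ is heavy.** Let $b_s(e)$ be the mean of $\bar x$ on the line through $e$ in direction $s$. We claim that, outside a set of density $O(b_0/L)$, heavy cells satisfy
$$\prod_sb_s(e)\ge b_0L^{-16}. \tag{6}$$
For $D=2$, apply Lemma 8.5 with $t=b_0L^{-8}$.

For $D=3$, let $c(e)$ be the mean of $\bar x$ on the plane through $e$ with first coordinate fixed. Apply Lemma 8.5 to the $N\times N^2$ flattening of $x$. This gives $c(e)b_1(e)\ge b_0L^{-8}$, apart from density $O(b_0/L)$. Applying it inside each plane gives $b_2(e)b_3(e)\ge c(e)L^{-8}$, apart from relative density $O(c(e)/L)$. The plane means average to $b\le b_0$, so (6) follows.

Fix a root satisfying (6). We have $\varphi(X)\le1/L+\mathbf 1[X\le L]$. The variable $X_{\{s\}}$ is a sum of $r_s-1$ independent terms in $[0,1]$, each with mean $b_s(e)$. So if $r_sb_s(e)>3L$ for some $s$, Chebyshev's inequality gives $\Pr[X\le L]=O(1/L)$.

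Otherwise every $r_sb_s(e)$ is at most $3L$. By (6), their product is at least $mb_0L^{-16}\ge L^{-18}$. Hence each of them lies between $L^{-O(1)}$ and $3L$. This confines each $j_s$ to $O(\log L)$ values determined by $e$, an event of probability $O((\log L/L)^{D-1})$.

In total, $\mathbb E[\varphi(X)\mid e]=O\big(1/L+(\log L/L)^{D-1}\big)=O(1/\lambda)$. ∎

### 8.5 Proof of Theorem 2.2

Pass from $T_{\rm yes}$ to $T_{\rm no}$ in $M$ steps, each replacing one block by 16 blocks scaled by $1/4$. At each step, condition on $S$ and on all other blocks. By Lemma 8.3, inequality (5) and Lemma 8.6, the step changes the transcript distribution by $O(mb_0/\lambda)$ in total variation.

The total change is $O(Mmb_0/\lambda)=O(q/\lambda)$. The modified algorithm has advantage at least $0.28$, so $q=\Omega(\lambda)$. ∎

## A Omitted Proofs from Section 4

*Proof of Lemma 4.4.* The algorithm consists of $q+1$ Borel maps of the earlier answers. By Lusin's theorem, each is continuous on a closed set that contains its argument with probability at least $1-\xi/(q+1)$. Extend these restrictions by Tietze's theorem. The two algorithms agree whenever all arguments lie in their closed sets. ∎

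**Lemma A.1.** *A $Q$-query promise tester can be replaced by one that has error at most $1/8$ even when every answer is perturbed by up to $\theta$, and whose queries have norm at most $Z$. Here $\theta>0$ and $Z<\infty$ depend only on $n,k,d,\varepsilon$ and $Q$.*

*Proof.* The valid inputs form the union $\mathcal K$ of two disjoint compact sets. The error of a continuous $Q$-query algorithm is a continuous function on $\mathcal K$.

Suppose no convex combination of these functions is everywhere below $1/9$. Hahn–Banach separation in $C(\mathcal K)$ then gives a probability measure under which every continuous algorithm has error at least $1/9$. Fixing the coins of the promise tester and applying Lemma 4.4 contradicts this.

So some finite mixture of continuous algorithms has error below $1/9$ on all of $\mathcal K$. Their queries and outputs are jointly continuous in the input and the vector of perturbations. Compactness gives $\theta$ and $Z$. ∎

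As in [1, 2], we now test for low degree and then self-correct. Draw independent $g_{i,0},g_{i,1}\sim\gamma$ for $1\le i\le d+1$. For $\omega\in\{0,1\}^{d+1}$, put
$$x_\omega=\frac{\sum_ig_{i,\omega_i}}{\sqrt{d+1}},\qquad\Delta F=\sum_\omega(-1)^{|\omega|}F(x_\omega).$$
Each $x_\omega$ has law $\gamma$, and $\Delta$ annihilates polynomials of degree at most $d$.

**Lemma A.2.** *Let $\mu>0$ be sufficiently small in terms of $d$, and put $t_0=2^{d+4}/\sqrt\mu$. If $\Pr[|\Delta F|>2^{d+2}]\le\mu/2$, then some polynomial $P$ of degree at most $d$ satisfies $\Pr[|F-P|>t_0]\le\mu$.*

*Proof.* For $u\in L^2(\gamma)$, let $W_j$ be its Hermite weight at degree $j$. The correlation of $x_\omega$ and $x_{\omega'}$ is the fraction of coordinates on which $\omega$ and $\omega'$ agree. Inclusion–exclusion therefore gives
$$\mathbb E(\Delta u)^2=2^{d+1}\sum_jW_j\Pr[j\text{ random balls occupy all }d+1\text{ bins}]\ge c_d\|u^{>d}\|_2^2 .$$

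Suppose $\Pr[|F-P|>t]\le\mu$ with $t\ge t_0$. This holds for $P=0$ and some $t$, so it suffices to show that $t$ can be halved.

Let $u=(F-P)\mathbf 1[|F-P|\le t]$. Always $|\Delta u|\le2^{d+1}t$, and $|\Delta u|\le2^{d+2}$ outside an event of probability $O_d(\mu)$. Hence $\|u^{>d}\|_2=O_d(t\sqrt\mu)$. For $P'=P+u^{\le d}$, the set $E=\{|F-P'|>t/2^{d+3}\}$ thus has measure $O_d(\mu)$.

If $|(F-P')(x_0)|>t/2$ and $|\Delta F|\le2^{d+2}\le t/4$, then $x_0$ and some other $x_\omega$ both lie in $E$. Their correlation is at most $d/(d+1)$. By Fact 4.1,
$$\Pr[|F-P'|>t/2]\le\mu/2+O_d\big(\mu^{1+1/(2d+1)}\big)\le\mu.\qquad∎$$

*Proof of Proposition 4.5.* Put $K=6\cdot3^d$, $\nu=(\varepsilon/(20K))^2$ and $Q'=Q+\lceil5/\nu\rceil$. Take $\theta\le\varepsilon/20$ and $Z\ge1$ from Lemma A.1. Enlarge $Z$ so that $\lceil5/\nu\rceil$ Gaussian points all have norm at most $Z$ with probability $0.99$. Let $\mu=c'_d/Q'$ for a small constant $c'_d$. Let $F(x)=f(Rx)$, where $R\ge1$ is chosen below.

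**Low degree test.** Sample $\Delta\tilde F$ independently $O(1/\mu)$ times, and reject if some value exceeds $2^{d+1}$ in magnitude. Polynomials of degree at most $d$ always pass, and for them we take $P=F$. Any other $F$ is either rejected with probability $0.99$ or has a polynomial $P$ as in Lemma A.2.

**Self-correction.** Let $\|z\|\le Z$. Draw $x\sim\gamma$, and query $F(sz+rx)$ on a fixed $(d+1)\times(d+1)$ grid of pairs $(s,r)\in[0,1/Z]\times[1-\frac1{2n},1]$. The density of each query point relative to $\gamma$ has squared $L^2$-norm
$$(r^2(2-r^2))^{-n/2}\,e^{s^2\|z\|^2/(2-r^2)}\le2e .$$
By Cauchy–Schwarz, all answers are within $t_0+1$ of $P$, except with probability $O_d(\sqrt\mu)$.

Interpolating in $(s,r)$ and setting $r=0$ gives the coefficients of $s\mapsto P(sz)$, with an error $C$ that does not depend on $R$. We therefore obtain $p_0(z)=P(z/R)-P(0)$ within $dC/R$. Choose $R$ so that this is at most $\theta$. The median of five runs fails with probability $O_d(\mu^{3/2})$, so $Q'$ evaluations all succeed with probability $0.99$.

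Query $f(0)$. Put $c=\tilde f(0)$ if $|\tilde f(0)|>\eta$, and $c=0$ otherwise. We can now evaluate $p=p_0+c$ within $\theta$.

**The tester.** At $\lceil5/\nu\rceil$ Gaussian points, reject if the computed values of $f$ and $p$ differ by more than $\varepsilon/4$. Then run the tester of Lemma A.1 on $p/K$. Reject if any requested point has norm above $Z$.

**Completeness.** If $f\in\mathcal P_{k,d}$, then $p=f-f(0)+c$. Here $|c-f(0)|\le2\eta$, and $c=0$ whenever $f(0)=0$. So $p\in\mathcal P_{k,d}$, and $p$ is $k$-linear if $f$ is. Also $\|p\|_2\le K$, and the comparison passes because $3\eta+\theta\le\varepsilon/4$.

**Soundness.** If $\Pr[|f-p|>0.35\varepsilon]>\nu$, the comparison rejects with probability $0.99$. Suppose otherwise. Fact 4.1 and the Paley–Zygmund inequality give $\Pr[|p|\ge\|p\|_2/2]\ge9^{-d}/2$. So $|f|\ge\|p\|_2/2-1$ with probability at least $9^{-d}/4$. Since $\|f\|_2\le1$, this forces $\|p\|_2\le K$. Then
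$$\|f-p\|_1\le0.35\varepsilon+\sqrt\nu\,(1+K)<\varepsilon/2 .$$
If $f$ is $\varepsilon$-far, then $p/K$ is at $L^2$-distance at least $\varepsilon/(2K)$ from the class, and the last step rejects with probability $7/8$.

In both cases the total error is below $1/3$.

**Query complexity.** The number of queries is $O_d(1/\mu+Q')=O_d(Q+\varepsilon^{-2})$. ∎
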